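# Active Learning with Abstention under the True Marginal

Claude

*Autonomous unpublished manuscript*

## Abstract

An active learner that may abstain can reach Chow's excess error $\varepsilon$ with $\mathrm{polylog}(1/\varepsilon)$ labels. For regression classes, Zhu and Nowak (2022) prove this in terms of the value function disagreement coefficient, which they modify by taking a supremum over all marginal distributions. We ask what follows from the unmodified coefficient $\theta$, measured on the marginal that generates the data. We show that the savings are then quadratic: with pseudo dimension $d$ and abstention parameter $\gamma$, the minimax label complexity is $\widetilde\Theta\big(\frac{d}{\gamma^2}\sqrt{\theta\gamma/\varepsilon}\big)$. The exponent $1/2$ already occurs for logistic regression in four dimensions. If the classifier must abstain *properly*, the minimax exponent rises to $2/3$. More generally, we determine both rates when the coefficient is controlled under distribution shifts of bounded size. Exponential savings are guaranteed only when this control extends to density ratios of order $1/\varepsilon$. Our upper bounds are attained by an oracle-efficient algorithm which, necessarily, queries points whose best label is already known. We also obtain the minimax rate under Tsybakov noise.

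## 1 Introduction

Active learning saves labels by choosing which examples to annotate. Under arbitrary noise these savings can vanish, because examples whose label is almost a fair coin are expensive to classify (Kääriäinen, 2006). Abstention removes this obstacle. If the classifier may decline to predict, at a price slightly below that of a random guess (Chow, 1970), then exponential savings are possible without noise assumptions. Puchkin and Zhivotovskiy (2021) show this for classes of classifiers. Zhu and Nowak (2022) show it for classes of regression functions, with an oracle-efficient algorithm.

Both results involve a disagreement coefficient, but they measure it differently. The first uses the classifier-based coefficient of Hanneke (2007) at the true marginal. The second uses the value function coefficient of Foster et al. (2020), maximized over *all* marginals. A footnote attributes this supremum to the distribution shift caused by selective querying. The supremum discards everything that is favorable about the actual data, and it can turn a constant into infinity. Contextual bandits do without it: there, the coefficient at the true context distribution gives logarithmic regret on instances with a gap (Foster et al., 2020). This suggests the following question.

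> *How many labels are needed when the value function disagreement coefficient is small only on the true marginal?*

We answer this question up to logarithmic factors. The answer is the geometric mean of the passive rate and the rate of Zhu and Nowak.

### 1.1 Problem setting

Examples $(x,y)\in\mathcal X\times\{0,1\}$ have marginal $D$ and conditional probability $\eta(x)=\mathbb P(y=1\mid x)$. A *learner with budget $N$* sees an unlimited i.i.d. sequence from $D$, adaptively requests at most $N$ labels, and returns $\hat h:\mathcal X\to\{0,1,\bot\}$. It may be randomized.

**Function approximation.** The learner knows a class $\mathcal F$ of functions $\mathcal X\to[0,1]$ with pseudo dimension at most $d$, where $d\ge1$. We assume realizability: $\eta=f^\star\in\mathcal F$. Computation is measured in calls to an oracle that minimizes a weighted square loss over $\mathcal F$.

**Chow's excess error.** Abstention, written $\bot$, costs $\frac12-\gamma$, and the benchmark is the Bayes classifier $h^\star=\mathbb 1(\eta\ge\frac12)$. Thus $\mathrm{excess}_\gamma(\hat h)$ is the mean under $D$ of

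$$
\begin{cases}0,&\hat h(x)=h^\star(x),\\ 2|\eta(x)-\frac12|,&\hat h(x)=1-h^\star(x),\\ |\eta(x)-\frac12|-\gamma,&\hat h(x)=\bot.\end{cases}
$$

For a classifier that never abstains, this is the standard excess error. Following Zhu and Nowak, $\hat h$ abstains *properly* if $\hat h(x)=\bot$ implies $|\eta(x)-\frac12|\le\gamma$. We take $\gamma\le1/8$ and $0<\varepsilon\le\gamma/2$.

**Disagreement under bounded shift.** For a probability measure $\mu$, let $\|\cdot\|_\mu$ be the $L_2(\mu)$ norm and put

$$
\Delta_\mu(t,r)=\mu\big(\{x:\exists f\in\mathcal F,\ \|f-f^\star\|_\mu\le r,\ |f(x)-f^\star(x)|>t\}\big).
$$

**Definition 1.** For $K\ge1$ and $\gamma_0\ge0$, let

$$
\theta_K(\gamma_0)=1\vee\sup_{\mu\le KD}\ \sup_{t>\gamma_0,\ r>0}\frac{t^2}{r^2}\,\Delta_\mu(t,r),\qquad \theta_K=\theta_K(\gamma/8).
$$

Here $\mu\le KD$ means that $\mu$ has density at most $K$ with respect to $D$. So $\theta_1$ is the coefficient at the true marginal. Letting $\mu$ range over all distributions gives the coefficient $\theta_\infty$ of Zhu and Nowak, up to the constant in the scale $\gamma/8$.

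The letters $c,C$ denote positive universal constants unless stated otherwise. A tilde hides logarithms of $d,1/\varepsilon,1/\gamma$ and of the inverse failure probability $1/\delta$.

### 1.2 Why does the marginal matter?

Let $D$ put mass $\frac12$ uniformly on $[0,1]^2$ and mass $\frac14$ on each of two extra points $a_1,a_2$. For each axis-parallel square $Q\subseteq[0,1]^2$, with center $v$, let $\mathcal F$ contain the function

$$
f_Q(z)=\mathbb 1(z\notin Q)\quad(z\in[0,1]^2),\qquad f_Q(a_i)=\tfrac34+\tfrac{v_i}8 .
$$

The best label at $a_i$ is always $1$, but the frequency of that label reveals a coordinate of the square.

Functions that are close in $L_2(D)$ have nearby squares, so $\theta_1$ is bounded. Using this information is expensive, however. With $n$ labels at $a_1,a_2$, the learner confines the center to a region of area $1/n$. With $n$ more labels inside that region, it detects a square of area $1/n^2$. No strategy does substantially better.

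**Proposition 1.** *This class has pseudo dimension at most $6$, and $\theta_1(0)\le724$ for every target. Reaching Chow's excess error $\varepsilon$ with probability $1/2$ for every target requires $\Omega(\varepsilon^{-1/2})$ labels. A learner that never queries $a_1$ or $a_2$ requires $\Omega(\varepsilon^{-1})$ labels.*

The algorithm of Zhu and Nowak queries only where its confidence interval contains $\frac12$. It therefore falls under the last statement, and on this problem it does no better than passive learning, up to logarithms.

### 1.3 Contributions and paper organization

Our first result answers the question above.

**Theorem 1 (Informal).** *Over problems with $\theta_1\le\theta$, where $\theta\le\gamma/\varepsilon$, the minimax label complexity is $\widetilde\Theta\big(\frac d{\gamma^2}(\theta\gamma/\varepsilon)^{1/2}\big)$. With proper abstention it is $\widetilde\Theta\big(\frac d{\gamma^2}(\theta\gamma/\varepsilon)^{2/3}\big)$.*

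Under a bound on $\theta_1$ alone, we know of no earlier guarantee that improves on the passive rate $\widetilde O(d/(\gamma\varepsilon))$. Theorem 1 also shows that proper abstention has a polynomial price, which the bound in terms of $\theta_\infty$ does not reveal.

Our second result says how much of the supremum is needed.

**Theorem 2 (Informal).** *In units of $d/\gamma^2$ and up to logarithmic factors, the minimax label complexities are as follows, with each entry capped by the last row.*

| Assumption | Any abstention | Proper abstention |
|---|---|---|
| $\theta_K\le\theta$ | $\theta+\big(\frac{\theta\gamma}{K\varepsilon}\big)^{1/2}$ | $\theta+\big(\frac{\theta\gamma}{K\varepsilon}\big)^{2/3}$ |
| $\theta_1\le\theta$ | $(\theta\gamma/\varepsilon)^{1/2}$ | $(\theta\gamma/\varepsilon)^{2/3}$ |
| none | $\gamma/\varepsilon$ | $(\gamma/\varepsilon)^2$ |

Thus control of shifts of size $\gamma/\varepsilon$ gives exponential savings, and no polynomially smaller size guarantees them.

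The lower bounds in the table are worst case over classes, and they assume $d\gtrsim\log(1/\varepsilon)$ and $\theta\gtrsim\log(2K)$. For the exponent $1/2$, Proposition 1 and Theorem 7 show that constant dimension is enough. We do not know whether the exponent $2/3$ occurs in constant dimension.

**Paper organization.** Section 2 gives the algorithm and the matching lower bound. Section 3 treats proper abstention and Tsybakov noise. Section 4 extends the results to logistic regression and to other conditions on $\Delta_D$. Proofs are in the appendix.

### 1.4 Additional related work

Regression-based active learning is developed by Krishnamurthy et al. (2019), Zhu and Nowak (2022), Sekhari et al. (2023) and Ganju et al. (2025). The last of these keeps the supremum over marginals. Like its algorithm, ours refits in every epoch and assembles the classifier piecewise. Testing confidence bounds by penalized regression is an idea of Krishnamurthy et al. (2019) and Foster et al. (2018). The link between bounded densities and choosing one of several i.i.d. draws is familiar from smoothed online learning (Haghtalab et al., 2021). Zhou et al. (2025) give a polynomially competitive algorithm for active logistic regression under $L_2$ error.

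Lower bounds that hide a few exceptional points are standard (Raginsky and Rakhlin, 2011; Hanneke and Yang, 2015; Foster et al., 2020; Sekhari et al., 2023). They derive hardness from a *large* coefficient or star number. We start from such families and alter them so that the coefficient becomes small while the hardness remains.

Sampling an option only for what it reveals about others is well known in linear bandits (Soare et al., 2014; Lattimore and Szepesvári, 2017). Zhang and Zhou (2025) find a different reason to query the agreement region, in multi-distribution learning.

## 2 Efficient active learning under the true marginal

The algorithm uses two subroutines. The first limits the distribution shift that querying creates.

**Sampling.** $\mathsf{Sample}(U,B)$ draws $B$ unlabeled points. It returns the first one that lies in $U$, or the last one if none does. Its output has density at most $B$ with respect to $D$.

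**Uncertain sets.** Given labeled examples $(x_i,y_i)_{i\le n}$, let $\hat R(f)=\sum_i(f(x_i)-y_i)^2$ and let $\hat f$ minimize $\hat R$. For a scale $\tau$, fix a grid of $O(1/\tau)$ values in $[0,1]$ that comes within $\tau/10$ of every number in $[0,1]$. Given a tolerance $L$, call a grid value $y$ *plausible at $x$* if

$$
\min_{f\in\mathcal F}\Big\{\hat R(f)+\frac{50L}{\tau^2}(f(x)-y)^2\Big\}\le\hat R(\hat f)+L. \tag{1}
$$

The uncertain set $W(\tau)$ consists of the points $x$ at which some plausible $y$ has $|y-\hat f(x)|>2\tau/5$.

> **Algorithm 1: Active learning with gradually increasing shift**
>
> **Input:** $\varepsilon,\gamma,\delta$ and an epoch size $n$.
>
> 1. Set $M=\lceil\log_2(\gamma/\varepsilon)\rceil$, $U_0=\mathcal X$ and $L=C_0d\log(2n(M+1)/\delta)$, with $C_0$ from Lemma 1.
> 2. For $j=0,\dots,M$, query the labels of $n$ independent outputs of $\mathsf{Sample}(U_j,2^j)$. From these examples alone, form $\hat f_j$ and $W_j=W(\gamma)$. Set $U_{j+1}=U_j\cap W_j$.
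> 3. Let $\hat\eta=\hat f_j$ on $U_j\setminus U_{j+1}$ for $j<M$, and $\hat\eta=\hat f_M$ on $U_M$.
> 4. Return the classifier that abstains where $|\hat\eta-\frac12|\le\gamma/2$ and predicts $\mathbb 1(\hat\eta\ge\frac12)$ elsewhere.

Epoch $0$ is passive. Each later epoch doubles the permitted shift, and the uncertain region keeps shrinking for as long as the coefficient tolerates that shift. The last epoch performs ordinary regression on what remains. Its error is weighted by the mass of the remaining region, which produces the quadratic saving.

To cover all shifts at once, define for any function $\vartheta:[1,\infty)\to[1,\infty]$

$$
\kappa(\vartheta)=\min\Big\{\frac\gamma\varepsilon,\ \inf_{K\ge1}\max\Big\{\vartheta(K),\Big(\frac{\vartheta(K)\gamma}{K\varepsilon}\Big)^{1/2}\Big\}\Big\}.
$$

The first row of Theorem 2 corresponds to the function that equals $\theta$ up to a given $K$ and $\infty$ beyond it.

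**Theorem 3.** *Suppose $\theta_K\le\vartheta(K)$ for all $K$, and write $\kappa=\kappa(\vartheta)$. If $n\ge1536\,\kappa L/\gamma^2$, then with probability at least $1-\delta$ Algorithm 1 has Chow's excess error at most $\varepsilon$. With the least such $n$, its label complexity is*

$$
O\Big(\frac{d\kappa}{\gamma^2}\cdot\log\frac\gamma\varepsilon\cdot\log\frac{d\kappa M}{\gamma\delta}\Big).
$$

- **Comparison to Zhu and Nowak (2022).** For $\vartheta(K)=\theta_K$ we have $\kappa\le\theta_{\gamma/\varepsilon}\le\theta_\infty$, so their exponential savings are recovered. In Section 1.2, where $\theta_\infty=\infty$, we obtain $\widetilde O(\varepsilon^{-1/2})$ labels for fixed $\gamma$, while their algorithm needs $\Omega(\varepsilon^{-1})$.
- **Adaptivity.** The function $\vartheta$ enters only through the budget. The algorithm need not know which $K$ is best.

**Computational efficiency.** Up to an additive constant, a penalty $\omega(f(x)-y)^2$ is the loss of the examples $(x,1)$ and $(x,0)$ with weights $\omega y$ and $\omega(1-y)$. So (1) takes one oracle call, whether or not $\mathcal F$ is convex. Testing membership in $U_j$, or evaluating $\hat h$, takes $O(M/\gamma)$ calls. Training draws at most $4n\gamma/\varepsilon$ unlabeled points and makes $O(nM/\varepsilon)$ calls.

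Theorem 3 is tight for essentially every $\vartheta$.

**Theorem 4.** *Let $\varepsilon\le c\gamma$, $d\ge C\log(1/\varepsilon)$, and $\vartheta(K)\ge C\log(2K)$ for all $K$. There are a marginal $D$ and a class with $\log_2|\mathcal F|\le d$ such that:*

1. *Every target satisfies $\theta_K(0)\le\vartheta(K)$ for all $K$, and $|f^\star-\frac12|>\gamma$ everywhere.*
2. *Every learner with budget at most $\frac{c\,d\,\kappa(\vartheta)}{\gamma^2\log(d/\varepsilon)}$ has, for some target, Chow's excess error above $\varepsilon$ with probability above $1/2$. This holds even if the learner knows $D$.*

The construction begins with a hard search problem and adds to each candidate function its own faint random sign pattern. We call this *masking*. It separates the functions in $L_2(D)$, which makes the coefficient small. A shift of size $K$ can undo this separation for only $O(\log K)$ of them. The pattern is too faint to be read within the budget.

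## 3 Proper abstention and standard excess error

### 3.1 The price of proper abstention

Algorithm 1 may abstain on an easy example in $U_M$, where its estimate is accurate only on average. Its *proper variant* predicts $\mathbb 1(\hat\eta\ge\frac12)$ throughout $U_M$ and is otherwise unchanged. Define

$$
\kappa^{\rm p}(\vartheta)=\min\Big\{\frac{\gamma^2}{\varepsilon^2},\ \inf_{K\ge1}\max\Big\{\vartheta(K),\Big(\frac{\vartheta(K)\gamma}{K\varepsilon}\Big)^{2/3}\Big\}\Big\}.
$$

**Theorem 5.**

1. *Theorem 3 holds for the proper variant with $\kappa^{\rm p}$ in place of $\kappa$. On the same event, the output abstains properly.*
2. *Under the hypotheses of Theorem 4, there are $D$ and $\mathcal F$ with $\log_2|\mathcal F|\le d$, and with $\theta_K(0)\le\vartheta(K)$ for all $K$ and all targets, for which the following holds. Every learner with budget at most $\frac{c\,d\,\kappa^{\rm p}(\vartheta)}{\gamma^2\log(d/\varepsilon)}$ has, for some target, probability below $1/2$ of both abstaining properly and reaching Chow's excess error $\varepsilon$.*

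This lower bound needs a different search problem. Abstaining near $\eta=\frac12$ earns *negative* excess error, as Puchkin and Zhivotovskiy (2021) exploit. A learner could therefore abstain on a small random region, probably miss a few hidden easy points, and use the gain to pay for its mistakes elsewhere. To prevent this, we place the easy points on random lines in a finite plane. Queries are unlikely to hit these lines, but any region large enough to be useful is likely to meet them.

### 3.2 Massart and Tsybakov noise

Suppose $|\eta-\frac12|>\gamma$ almost surely, which is Massart noise. Run Algorithm 1 with parameter $\gamma/2$ and replace $\bot$ by either label. This multiplies the pointwise excess by at most $4$. The instances of Theorem 4 satisfy the same noise condition, so $\widetilde\Theta(d\kappa/\gamma^2)$ is also the minimax rate for standard excess error under Massart noise.

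Now assume Tsybakov noise: $D(|\eta-\frac12|\le t)\le At^\beta$ for all $t>0$. With bounded $\theta_\infty$, Zhu and Nowak obtain the rate $\varepsilon^{-2/(1+\beta)}$. At the true marginal, this rate survives exactly when $\beta\le1$.

**Theorem 6.** *Fix $\beta\ge0$ and $A\ge8^\beta$. Let $\varepsilon$ be sufficiently small, $d\ge C\log(1/\varepsilon)$ and $C\le\theta\le1/\varepsilon$. Over problems with this noise condition and $\theta_1(0)\le\theta$, the minimax label complexity for standard excess error $\varepsilon$ is $\widetilde\Theta(d\Lambda)$, where*

$$
\Lambda=\begin{cases}\varepsilon^{-\frac2{1+\beta}},&\beta\le1,\\[2pt] \theta^{\frac{\beta-1}{2\beta+1}}\,\varepsilon^{-\frac{\beta+2}{2\beta+1}},&\beta>1.\end{cases}
$$

*The hidden constants depend on $\beta$ and $A$.*

The transition at $\beta=1$ parallels the one found by Hanneke and Yang (2015) for the star number.

## 4 Extensions

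### 4.1 Logistic regression

The exponent $1/2$ does not require a specially designed class. Let $\varsigma(u)=1/(1+e^{-u})$.

**Theorem 7.** *Let $\mathcal F=\{x\mapsto\varsigma(\langle w,x\rangle):w\in\mathbb R^4\}$. For every sufficiently small $\varepsilon$, there are a marginal $D$ and a finite set of targets with the following properties. Each target has $|f^\star-\frac12|>\frac18$ almost surely, and $\theta_1\le C$ with respect to the whole class. Reaching Chow's excess error $\varepsilon$ with probability $1/2$ for all these targets requires $\Omega(\varepsilon^{-1/2})$ labels.*

For fixed $\gamma$, Theorem 3 matches this bound up to logarithms. The hard instances have a rare subpopulation on which the link saturates. They are therefore consistent with the known bounds on $\theta_\infty$, which degrade as the slope of the link approaches zero.

### 4.2 Other conditions on the true marginal

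A bound on $\theta_1$ says that $\Delta_D(\gamma/8,r)$ decays quadratically in $r$. One might hope that a different rate of decay would let the gains compound over epochs. In the worst case they do not.

**Proposition 2.** *Let $\phi:(0,\infty)\to(0,1]$ be nondecreasing, and consider the problems with $\Delta_D(\gamma/8,s)\le\phi(s)$ for all $s$. Let $r=\gamma/\sqrt k$ for an integer $k$ with $C\le k\le2^d$. Then $\widetilde O(d/r^2)$ labels, requested in two rounds, suffice for Chow's excess error $2r^2\phi(r)/\gamma$. In the worst case, $\Omega(d/(r^2\log k))$ labels are necessary for Chow's excess error $r^2\phi(r)/(8\gamma)$.*

So the optimal error is the passive error $r^2/\gamma$, multiplied once by the disagreement mass at the passive radius.

## A Concentration and change of measure

The first lemma is standard. It follows from Theorems 11.4 and 9.4 of Györfi et al. (2002); see also Lemma 3 of Zhu and Nowak (2022).

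**Lemma 1.** *There is a universal $C_0$ with the following property. Take $n$ i.i.d. examples with marginal $\mu$ and conditional probability $f^\star$, and let $L\ge C_0d\log(2n/\delta')$. With probability at least $1-\delta'$,*

$$
n\|f-f^\star\|_\mu^2\le2\big(\hat R(f)-\hat R(f^\star)\big)+L\qquad\text{for all }f\in\mathcal F. \tag{2}
$$

**Lemma 2.** *Suppose $|f-g|\le\alpha$, and $g\in[\frac14,\frac34]$ wherever $f\ne g$. Let $P$ and $Q$ be the laws of the run of a learner with budget $N$ when labels follow $f$ and $g$, respectively. Then $\mathrm{KL}(P\|Q)\le6N\alpha^2$ and $\mathrm{TV}(P,Q)\le\sqrt{3N\alpha^2}$.*

*Proof.* Condition on the unlabeled sequence and the learner's randomness. Each label contributes at most $\alpha^2/(g(1-g))\le6\alpha^2$ in the chain rule. Pinsker's inequality gives the second bound. ∎

## B Proofs of results in Section 2

The supporting lemmas are in Appendix B.1.

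**Proof of Theorem 3.** Put $r^2=3L/n\le\gamma^2/(512\kappa)$ and $p_j=D(U_j)$. Let $\mu_j$ be the sampling law in epoch $j$. Apply Lemma 1 conditionally on the earlier epochs. With probability at least $1-\delta$, (2) holds in all $M+1$ epochs, and we work on this event.

*Step 1: the error is confined to $U_M$.* Let $e=|\hat\eta-\eta|$. Outside $U_M$, Lemma 3 gives $e\le\gamma/2$. There, every abstention is proper and every prediction equals $h^\star$, so the pointwise excess is at most $0$.

On $U_M$, an abstention costs at most $e-\gamma/2$ and a wrong prediction costs at most $2(e-\gamma/2)$. Both are at most $e^2/\gamma$. With $\bar p=\max\{2^{-M},p_M\}$, Lemmas 3 and 4 give

$$
\mathbb E_D[\mathbb 1_{U_M}e^2]\le2\bar p\,r^2,\qquad \mathrm{excess}_\gamma(\hat h)\le2\bar p\,r^2/\gamma. \tag{3}
$$

If $\kappa=\gamma/\varepsilon$, we are done because $\bar p\le1$.

*Step 2: the mass of $U_M$.* Otherwise, choose $K$ with $\theta_K\le2\kappa$ and $\theta_K\gamma/(K\varepsilon)\le4\kappa^2$. Put $\lambda=64\theta_Kr^2/\gamma^2\le1/4$.

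If $2^j\le K$, then $\mu_j\le KD$. Letting $t\downarrow\gamma/8$ in Definition 1, Lemma 3 gives $\mu_j(W_j)\le\lambda$. By Lemma 4,

$$
p_{j+1}\le2\lambda\max\{2^{-j},p_j\}.
$$

Induction yields $p_{j+1}\le2\lambda2^{-j}\le2^{-j-1}$ for all $j\le\min\{M-1,\log_2K\}$. Taking the largest such $j$, and using that the sets $U_j$ decrease, we obtain

$$
\bar p\le\max\{\varepsilon/\gamma,\ 4\lambda/K\}. \tag{4}
$$

Substituted in (3), the first term gives $2r^2\varepsilon/\gamma^2\le\varepsilon$. The second gives

$$
\frac{512\,\theta_Kr^4}{K\gamma^3}\le\frac{\theta_K\gamma}{512K\kappa^2}\le\varepsilon .
$$

The algorithm uses $(M+1)n$ labels. Solving $n\ge1536\kappa L/\gamma^2$ for $n$ gives the stated bound. ∎

**Proof of Theorem 4.** Apply Lemma 6 with

$$
k=\lfloor\kappa/25\rfloor,\qquad p=8k\varepsilon/\gamma,\qquad m=\lfloor d/\log_2k\rfloor .
$$

Since $\min\{1/c,C\log2\}\le\kappa\le\gamma/\varepsilon$, suitable constants ensure $k\ge k_0$, $p\le1$ and $m\ge1$. The lemma gives the size of the class, the margin and the lower bound.

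It remains to bound the coefficient. For each $K$, either $\kappa\le\vartheta(K)$ or $\kappa^2\le\vartheta(K)\gamma/(K\varepsilon)$. In the first case $25k\le\vartheta(K)$. In the second, $25kKp=200k^2K\varepsilon/\gamma\le\vartheta(K)$. Lemma 5(a) now gives $\theta_K(0)\le\vartheta(K)$. ∎

### B.1 Supporting lemmas

**Lemma 3.** *Suppose (2) holds and $r^2\ge3L/n$. Then $\|\hat f-f^\star\|_\mu\le r$. For every $\tau$, we have $|\hat f-f^\star|\le\tau/2$ outside $W(\tau)$, and $\mu(W(\tau))\le\Delta_\mu(\tau/8,r)$.*

*Proof.* By (2), $\hat R(f^\star)\le\hat R(\hat f)+L/2$. Also by (2), every $f$ with $\hat R(f)\le\hat R(\hat f)+L$ satisfies $\|f-f^\star\|_\mu\le r$.

The grid value nearest to $f^\star(x)$ is plausible, since $f^\star$ pays a penalty of at most $L/2$ in (1). Outside $W(\tau)$ we therefore have $|\hat f(x)-f^\star(x)|\le2\tau/5+\tau/10=\tau/2$.

For $x\in W(\tau)$, take a plausible $y$ with $|y-\hat f(x)|>2\tau/5$, and let $f$ attain the minimum in (1). Then $\|f-f^\star\|_\mu\le r$ and $|f(x)-y|\le\tau/\sqrt{50}$. Hence $|f(x)-\hat f(x)|>\tau/4$, so one of $f,\hat f$ differs from $f^\star$ at $x$ by more than $\tau/8$. ∎

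**Lemma 4.** *The law $\mu$ of $\mathsf{Sample}(U,B)$ satisfies $\mu\le BD$. On subsets of $U$, it satisfies $D\le2\max\{1/B,D(U)\}\,\mu$.*

*Proof.* The output is one of $B$ draws, so the first claim is a union bound. If $p=D(U)>0$, the density of $\mu$ on $U$ is $(1-(1-p)^B)/p\ge\frac12\min\{B,1/p\}$. The case $p=0$ is trivial. ∎

**Masked classes.** Let $H$ be a finite set of *cells*, and let $o$ be one more point. Let $(g_v)_{v\in V}$ be a finite family of functions $H\cup\{o\}\to[\frac14,\frac34]$ such that

$$
g_v(o)=\tfrac34,\qquad |g_v(z)-g_{v'}(z)|\in\{0\}\cup[2\gamma,4\gamma].
$$

Fix $p\in(0,1]$ and $k\ge4$, and put $\alpha=\gamma/\sqrt k$. The masked class has domain $(H\cup\{o\})\times\{\pm1\}^V$ and consists of the functions

$$
f_v(z,\sigma)=g_v(z)+\alpha\sigma_v .
$$

Under $D$, the point $z$ is uniform on $H$ with probability $p$ and equals $o$ otherwise. The vector $\sigma$ is uniform and independent of $z$.

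For a given learner, draw $v$ uniformly from $V$. Let $P$ be the joint law of $v$ and the run when labels follow $f_v$. Let $Q$ be this law when labels follow $g_v$.

**Lemma 5 (Masking).**

*(a) For every target and every $K\ge1$,*

$$
\theta_K(0)\le\max\big\{4,\ 8\log K,\ 25k\min\{1,Kp\}\big\}.
$$

*(b) Let $m\ge1$ and let the budget be $N\le mk/(10\gamma^2)$. Any event $E$ with $Q(E)\le16^{-m}$ has $P(E)<1/2$.*

*Proof.* (a) Fix a target $f_u$ and a measure $\mu\le KD$.

First let $r\ge\alpha$. If $t<2\alpha$, then $t^2\Delta_\mu(t,r)/r^2\le4$. If $t\ge2\alpha$, disagreement above $t$ requires $z\in H$ and $t<5\gamma$. The ratio is then at most $25\gamma^2\min\{1,Kp\}/\alpha^2$.

Now let $r<\alpha$, and put $I=\{v\ne u:\|f_v-f_u\|_\mu\le r\}$. Since $\alpha\le\gamma/2$, we have $|f_v-f_u|\ge2\alpha$ wherever $\sigma_v\ne\sigma_u$. Each $v\in I$ thus has $\mu(\sigma_v\ne\sigma_u)<1/4$, that is, $\mathbb E_\mu[\sigma_v\sigma_u]>1/2$.

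Under $D$, the sum $X=\sum_{v\in I}\sigma_v\sigma_u$ consists of independent uniform signs. Jensen's inequality gives

$$
e^{|I|/4}\le\mathbb E_\mu e^{X/2}\le K\,\mathbb E_De^{X/2}\le Ke^{|I|/8}.
$$

So $|I|\le8\log K$. Markov's inequality and a union bound give $\Delta_\mu(t,r)\le|I|r^2/t^2$.

(b) Lemma 2, averaged over $v$, gives $\mathrm{KL}(P\|Q)\le0.6m$. By data processing, $P(E)\log(1/Q(E))\le\mathrm{KL}(P\|Q)+\log2$. Hence $P(E)\le(0.6m+\log2)/(4m\log2)<1/2$. ∎

**Lemma 6.** *There are universal constants $c_0>0$ and $k_0\in\mathbb N$ with the following property. For all integers $k\ge k_0$ and $m\ge1$, and all $p\in(0,1]$, there is a masked class with parameters $(k,p)$, size $k^m$, and $|f_v-\frac12|\ge3\gamma/2$. Every learner with budget $N\le c_0mk/\gamma^2$ has, for some target in this class, $\mathrm{excess}_\gamma>\gamma p/(8k)$ with probability above $1/2$.*

*Proof.* Take $H=[m]\times[k]$ and $V=[k]^m$. The cells in $H_v=\{(i,v_i):i\le m\}$ are *marked*. Let $g_v=\frac12-2\gamma$ on marked cells and $g_v=\frac12+2\gamma$ on the other cells. Set

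$$
\xi=2^{-28},\qquad k_0=11/\xi,\qquad c_0=\xi^3/50 .
$$

*Step 1: a good classifier locates many marked cells.* Let $S$ be the set of cells $z$ such that $\hat h(z,\sigma)=0$ for at least half of all $\sigma$. The pointwise excess is nonnegative, and it is at least $\gamma/2$ wherever $\hat h\ne h^\star$. Each cell of $S\triangle H_v$ therefore contributes at least $\gamma p/(4mk)$.

Excess at most $\gamma p/(8k)$ thus implies the event $E=\{|S\triangle H_v|\le m/2\}$. By Lemma 5(b), it suffices to prove $Q(E)\le16^{-m}$.

*Step 2: reduction to noiseless search.* Let $q=\lfloor\xi^2/(50\gamma^2)\rfloor$. By Lemma 2, the laws of $q$ labels from a marked cell and from an unmarked cell are within total variation $\sqrt{48q\gamma^2}\le\xi$.

For each cell, generate in advance two infinite label sequences, one for each status. Couple them so that their first $q$ entries agree with probability at least $1-\xi$. Do this independently across cells and independently of $v$. Answering queries from the appropriate sequences realizes $Q$.

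Let $B$ be the set of cells where the coupling fails. By Chernoff's bound, $|B|\le2\xi mk$ except with probability $e^{-\xi mk/3}\le2^{-5m}$. Fix all randomness other than $v$, and assume this bound on $|B|$.

A *probe* asks whether a cell is marked. We can simulate the learner by probing every cell of $B$, and probing any other cell when it receives its $(q+1)$-st query. At the end, probe all of $S$ if $|S|\le3m/2$. Repeated probes are omitted. This deterministic procedure makes at most

$$
2\xi mk+\frac N{q+1}+\frac{3m}2\le4\xi mk
$$

probes. On $E$, it finds at least $m/2$ marked cells.

*Step 3: noiseless search rarely succeeds.* Continue the procedure until every cell has been probed once. Let $T_i$ be the rank of the marked cell among the probes in row $i$. The vector $T$ determines all answers, hence the whole procedure, hence $v$. So $v\mapsto T$ is a bijection of $[k]^m$, and the $T_i$ are independent and uniform.

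Before the continuation, at most $m/4$ rows receive more than $16\xi k$ probes. Thus $E$ forces $T_i\le16\xi k$ in at least $m/4$ rows. This has probability at most $2^m(16\xi)^{m/4}=2^{-5m}$. Altogether, $Q(E)\le2\cdot2^{-5m}\le16^{-m}$. ∎

## C Proofs of results in Section 3

**Proof of Theorem 5.** Write $\kappa=\kappa^{\rm p}(\vartheta)$.

*Part 1.* Step 1 of the proof of Theorem 3 shows that all abstentions are proper and that the excess outside $U_M$ is nonpositive. On $U_M$ the pointwise excess is at most $2e$. By Cauchy–Schwarz and the first inequality in (3), the total is at most $3\bar p\,r$. This is at most $\varepsilon$ if $\kappa=\gamma^2/\varepsilon^2$.

Otherwise, choose $K$ with $\theta_K\le2\kappa$ and $\theta_K\gamma/(K\varepsilon)\le(2\kappa)^{3/2}$. Then (4) holds as before. Its first term contributes $3r\varepsilon/\gamma\le\varepsilon$. Its second contributes

$$
\frac{768\,\theta_Kr^3}{K\gamma^2}\le768\Big(\frac2{512}\Big)^{3/2}\varepsilon\le\varepsilon .
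$$

*Part 2.* Apply Lemma 7 below with

$$
k=\kappa/25,\qquad p=4\varepsilon\sqrt k/\gamma,\qquad m=\Big\lfloor\frac d{2\log_2(160d/\varepsilon^2)}\Big\rfloor .
$$

The hypotheses give $k\ge4$ and $m\ge1$. Since $\kappa\le\gamma^2/\varepsilon^2$, we have $p\le1$ and $\log_2|\mathcal F|\le d$. Also $p\alpha/4=\varepsilon$.

For each $K$, either $\kappa\le\vartheta(K)$ or $\kappa^{3/2}\le\vartheta(K)\gamma/(K\varepsilon)$. In the first case $25k\le\vartheta(K)$. In the second, $25kKp=100k^{3/2}K\varepsilon/\gamma\le\vartheta(K)$. Lemma 5(a) completes the proof. ∎

**Proof of Theorem 6.** Constants in this proof may depend on $\beta$ and $A$.

*Upper bound.* Put $\tau_j=2^{-j}$. Let $J$ be the least positive integer with $4A2^\beta\tau_J^{1+\beta}\le\varepsilon/2$, so that $\tau_J\asymp\varepsilon^{1/(1+\beta)}$. We use $J+1$ rounds of $n$ labels, with $L=C_0d\log(2n(J+1)/\delta)$. Choose $n=\widetilde O(d\Lambda)$ such that

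$$
r^2:=3L/n\le c/(J\Lambda).
$$

Since $\Lambda\ge\varepsilon^{-2/(1+\beta)}$, taking $c$ small makes $r/\tau_J$ as small as we wish. We work on the event that (2) holds in all rounds.

Round $0$ is passive, and yields $\hat f_0$ and the sets $W_0(\tau_j)$. Set $R_1=\mathcal X$. In round $j=1,\dots,J$:

1. Put $U_j=R_j\cap W_0(\tau_j)$, and fit $\hat f_j$ to $n$ labeled outputs of $\mathsf{Sample}(U_j,\lceil1/\varepsilon\rceil)$.
2. Let $\hat\eta_j=\hat f_j$ on $U_j$ and $\hat\eta_j=\hat f_0$ elsewhere.
3. Put $R_{j+1}=\{x\in R_j:|\hat\eta_j(x)-\frac12|\le\tau_j\}$, and predict $\mathbb 1(\hat\eta_j\ge\frac12)$ on $R_j\setminus R_{j+1}$.

On $R_{J+1}$, predict either label.

Write $e_j=|\hat\eta_j-\eta|$ and $E_j=\mathbb E_D[\mathbb 1_{U_j}e_j^2]$. By Lemmas 3 and 4, we have $e_j\le\tau_j/2$ on $R_j\setminus U_j$, and

$$
E_j\le2r^2\max\{\varepsilon,D(U_j)\},\qquad D(U_j)\le\min\{D(R_j),\,64\theta r^2/\tau_j^2\}.
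$$

A point of $R_{j+1}$ has $|\eta-\frac12|\le2\tau_j$ or $e_j>\tau_j$. Hence

$$
D(R_{j+1})\le A(2\tau_j)^\beta+E_j/\tau_j^2 .
$$

Choose $C_1\ge2A4^\beta$ with $\varepsilon\le C_1\tau_J^\beta$, and arrange $2r^2/\tau_J^2\le2^{-\beta-1}$. Induction then gives $D(R_j)\le C_1\tau_j^\beta$.

A mistake on $R_j\setminus R_{j+1}$ requires $e_j>\tau_j$ and costs at most $2e_j^2/\tau_j$. In $R_{J+1}$, the points with $|\eta-\frac12|\le2\tau_J$ cost at most $\varepsilon/2$ in total. The other points of $R_{J+1}$ have $e_J>\tau_J$ and cost at most $4e_J^2/\tau_J$. The excess error is therefore at most

$$
\frac\varepsilon2+6\sum_{j=1}^J\frac{E_j}{\tau_j}\le\frac\varepsilon2+\frac{C\varepsilon r^2}{\tau_J}+CJr^2\max_j\min\{\tau_j^{\beta-1},\,\theta r^2\tau_j^{-3}\}.
$$

For $\beta\le1$, the maximum is at most $\tau_J^{\beta-1}$. For $\beta>1$, a weighted geometric mean bounds it by $(\theta r^2)^{(\beta-1)/(\beta+2)}$. In both cases the choice of $r$ makes the total at most $\varepsilon$.

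*Lower bound.* Apply Lemma 6 with $p=8k\varepsilon/\gamma$ and $m=\lfloor d/\log_2k\rfloor$, where

$$
\begin{aligned}
&\gamma=(8k_0\varepsilon)^{1/(1+\beta)},&&k=k_0&&\text{if }\beta\le1,\\
&\gamma=\tfrac18(\theta\varepsilon)^{1/(2\beta+1)},&&k=\lfloor\gamma^{1+\beta}/(8\varepsilon)\rfloor&&\text{if }\beta>1 .
\end{aligned}
$$

For small $\varepsilon$ we have $\gamma\le1/8$, $k_0\le k\le1/\varepsilon$, $p\le\gamma^\beta$ and $25kp\le\theta$. Lemma 5(a) gives $\theta_1(0)\le\theta$.

The margin $|\eta-\frac12|$ exceeds $\gamma$ on the cells, which have mass $p$, and exceeds $1/8$ elsewhere. So the noise condition holds. Finally, $k/\gamma^2\asymp\Lambda$. ∎

### C.1 Supporting lemma

**Lemma 7.** *For every real $k\ge4$, integer $m\ge1$ and $p\in(0,1]$, there is a masked class with parameters $(k,p)$ and size at most $(160mk/\gamma^2)^{2m}$ with the following property. Every learner with budget $N\le mk/(10\gamma^2)$ has, for some target, probability below $1/2$ of abstaining properly with $\mathrm{excess}_\gamma\le p\alpha/4$.*

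*Proof.* Let $q$ be the least power of two that is at least $80mk/\gamma^2$, and put $\rho=\alpha/(16\gamma)$. Then

$$
N+m/\rho\le q/80. \tag{5}
$$

Take $H=\mathbb F_q^2$. An index $v\in V$ is an $m$-tuple of nonvertical lines, so $|V|=q^{2m}$. Let $H_v$ be the union of these lines. Set $g_v=\frac12+2\gamma$ on $H_v$ and $g_v=\frac12$ on the other cells.

*Step 1: two ways to succeed.* Let $S$ be the set of cells $z$ such that $\hat h(z,\sigma)=\bot$ for some $\sigma$. Proper abstention requires $S\cap H_v=\emptyset$. Encode the outputs $1,0,\bot$ as $s(z,\sigma)=1,-1,0$, and put

$$
G(\sigma)=q^{-2}\sum_{z\in H}s(z,\sigma)\in[-1,1].
$$

On cells outside $S\cup H_v$, the pointwise excess equals $\alpha(1-s\sigma_v)$. On the other cells it is at least $-\gamma\ge\alpha(1-s\sigma_v)-2\gamma$. At $o$ it is nonnegative.

By (5), $|H_v|\le mq\le\rho q^2$. If also $|S|\le\rho q^2$, then

$$
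\mathrm{excess}_\gamma(\hat h)\ge p\big(\alpha-\alpha\mathbb E[G\sigma_v]-4\gamma\rho\big)=p\alpha\big(\tfrac34-\mathbb E[G\sigma_v]\big),
$$

where the expectation is over $\sigma$. Success therefore implies the event $E$ that at least one of the following holds:

- (i) $\mathbb E[G\sigma_v]\ge1/2$.
- (ii) $|S|>\rho q^2$, and all $m$ lines miss $S$.

Fix $\hat h$. The functions $\sigma_v$ are orthonormal, so by Bessel's inequality (i) holds for at most four indices $v$.

For a uniform nonvertical line $\ell$, the events $\{z\in\ell\}$ have probability $1/q$, and any two of them are independent or disjoint. So $|S\cap\ell|$ has mean $|S|/q$ and variance at most $|S|/q$. By Chebyshev's inequality, at most $q/\rho$ lines miss a set of size above $\rho q^2$.

*Step 2: counting runs under $Q$.* Generate the $t$-th label by comparing $g_v$ at the queried point with an independent uniform variable. Fix these variables, the unlabeled sequence and the learner's randomness.

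The *record* of $v$ states, for each of its lines, whether a query ever hits it. If so, the record also gives the first such time and the slope of the line. There are at most $(1+Nq)^m$ records.

The record determines the run and all the lines that are hit. Indeed, suppose the first $t-1$ labels are determined. Then so are the first $t$ queries. Each line hit by time $t$ is determined by a queried cell and its slope, and no other line contains the $t$-th query. So the $t$-th label is determined as well.

It follows that (i) holds for at most $4(1+Nq)^m$ indices. For (ii), sum over the number $j$ of lines that are hit. The number of indices is at most

$$
\sum_{j=0}^m\binom mj(Nq)^j(q/\rho)^{m-j}=(Nq+q/\rho)^m .
$$

Dividing by $q^{2m}$ and using (5) gives $Q(E)\le5\cdot80^{-m}\le16^{-m}$. Lemma 5(b) finishes the proof. ∎

## D Omitted details for Sections 1.2 and 4

Both low-dimensional lower bounds use Lemma 8 in Appendix D.1. We also use the following fact: a single atom contributes at most $1$ to $t^2\Delta_D(t,r)/r^2$. Indeed, an atom of mass $w$ lies in the disagreement set only if $wt^2<r^2$.

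**Proof of Proposition 1.** Axis-parallel squares shatter at most four points. Each $a_i$ appears at most once in a pseudo-shattered set. So the pseudo dimension is at most $6$.

*The coefficient.* Let the target square $Q^\star$ have center $v^\star$ and half-side $b$. If $\|f_Q-f_{Q^\star}\|_D\le r$, then

$$
\mathrm{area}(Q\triangle Q^\star)\le2r^2,\qquad\|v-v^\star\|_2\le16r .
$$

If $b\le2r$, then $Q$ has half-side at most $3r$. All such $Q$ lie in one square of side $38r$.

If $b>2r$, then the rectangle $Q\cap Q^\star$ has area at least $2b^2$, so both of its sides have length at least $b$. Corresponding edges of $Q$ and $Q^\star$ are therefore within $2r^2/b$ of each other. All the symmetric differences lie in one frame of area $32r^2$.

In either case, the disagreement set within $[0,1]^2$ has mass at most $722r^2$. Adding the two atoms gives $\theta_1(0)\le724$.

*The lower bounds.* Let $k$ be the largest perfect square with $k\le1/(5\sqrt\varepsilon)$. Take $k$ disjoint squares $Q_i$ of side $1/(2k)$ inside $[0,k^{-1/2}]^2$.

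The pointwise excess is nonnegative, and on $[0,1]^2$ a departure from the Bayes label costs at least $3/8$. Two of the Bayes classifiers differ on mass $1/(4k^2)$. Hence any classifier has excess at least $3/(64k^2)>\varepsilon$ for one of any two targets.

Let $g_0$ equal $1$ on $[0,1]^2$ and $3/4$ on the atoms. Let $g_i$ be $g_0$ changed to $0$ on $Q_i$. For $N\le k/8$, Lemma 2 bounds the total variation between the runs under $f_{Q_i}$ and $g_i$ by $\sqrt{3N/(64k)}<1/4$. Lemma 8 gives the first lower bound.

For a learner that avoids the atoms, the runs under $f_{Q_i}$ and $g_i$ coincide wherever the squares are placed. Take the largest perfect square $k\le1/(25\varepsilon)$, and $k$ disjoint squares of side $1/(2\sqrt k)$ in $[0,1]^2$. The same argument gives the second lower bound. ∎

**Proof of Theorem 7.** Let $k=s^2$ be the largest perfect square with $k\le1/(2\sqrt\varepsilon)$. Choose $R$ such that $\zeta:=e^{-R/2}\le\min\{\gamma/16,k^{-2}\}$. Let $e_0,\dots,e_3$ be the standard basis of $\mathbb R^4$.

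The marginal has $k$ *light* points of mass $k^{-2}$ each, and three *heavy* points that share the remaining mass equally:

$$
x_z=R(1,z_1,z_2,\|z\|^2)\quad(z\in[s]^2),\qquad b_0=e_3,\quad b_i=e_3-\frac{e_i}{2k}\quad(i=1,2).
$$

For $v\in[s]^2$, the target $f^v$ has weights $(\|v\|^2-\frac12,-2v_1,-2v_2,1)$. Its logits are $R(\|z-v\|^2-\frac12)$ at $x_z$, $1$ at $b_0$, and $1+v_i/k$ at $b_i$. Thus $f^v(x_v)\le\zeta$, and $f^v(x_z)\ge1-\zeta$ for $z\ne v$. The margin exceeds $1/8$ at every point of the support.

*The coefficient.* Fix $t\in(\gamma/8,1)$. We may assume that $r$ is below a small universal constant, since otherwise $t^2/r^2\le C$. The heavy points contribute at most $3$ to the ratio.

Suppose $\|f_w-f^v\|_D\le r$. The heavy points have mass at least $1/4$ and target logits in $[1,2]$, so the logits of $f_w$ there are within $Cr$ of the target's. Hence

$$
|w_3-1|\le Cr\le\tfrac12,\qquad|w_i+2v_i|\le Ckr\quad(i=1,2).
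$$

It follows that $f_w(x_z)$ is an increasing function of $\|z-u\|$, where $u=-(w_1,w_2)/(2w_3)$ satisfies $\|u-v\|\le Ckr$.

Suppose $|f_w(x_z)-f^v(x_z)|>t$. Then $kr/t>1$. We claim that $\|z-v\|\le Ckr/t$.

We may assume $h:=\|z-v\|-2\|u-v\|>0$. Then $z\ne v$, so $f_w(x_z)<1-t$. Every grid point $z'$ within distance $h$ of $v$ satisfies $\|z'-u\|\le\|z-u\|$. Unless $z'=v$, this gives $|f_w(x_{z'})-f^v(x_{z'})|>t/2$. At least $h^2/2$ grid points lie within distance $h$ of $v$, so

$$
h^2/2\le1+4k^2r^2/t^2 .
$$

This proves the claim. The disagreement set therefore contains at most $C(kr/t)^2$ light points, of total mass at most $Cr^2/t^2$. So $\theta_1\le C$.

*The lower bound.* The pointwise excess is nonnegative. Departing from the Bayes label at a light point contributes more than $1/(4k^2)\ge\varepsilon$. So no classifier has excess at most $\varepsilon$ for two targets.

Let $g_0$ equal $1$ on light points and $\varsigma(1)$ on heavy points. Let $g_v$ be $g_0$ changed to $0$ at $x_v$. Rounding $f^v$ to $\{0,1\}$ on the light points changes the law of the run by at most $N\zeta$ in total variation. On heavy points, $|f^v-g_v|\le1/(4\sqrt k)$.

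For $N\le k/8$, Lemma 2 shows that the runs under $f^v$ and $g_v$ are within total variation $N\zeta+\sqrt{3N/(16k)}<1/4$. Now apply Lemma 8. ∎

**Proof of Proposition 2.** Use two rounds of $n$ labels each, with $3L/n\le r^2$ and $L=C_0d\log(4n/\delta)$. The first round is passive. By Lemma 3, it yields $W=W(\gamma)$ with $D(W)\le\phi(r)$. The second round uses $\mathsf{Sample}(W,\lceil1/\phi(r)\rceil)$. Take $\hat\eta$ from the second fit on $W$ and from the first fit elsewhere. The argument for (3) gives excess at most $2r^2\phi(r)/\gamma$.

For the lower bound, apply Lemma 6 with $p=\phi(r)$ and $m=\lfloor d/\log_2k\rfloor$. Then $\alpha=r$ and $\gamma p/(8k)=r^2\phi(r)/(8\gamma)$. Distinct functions are more than $r$ apart in $L_2(D)$, so $\Delta_D(\gamma/8,s)=0$ for $s<r$. Since $2\alpha\le\gamma/8$, disagreement above $\gamma/8$ occurs only on the cells. Hence $\Delta_D(\gamma/8,s)\le p\le\phi(s)$ for $s\ge r$. ∎

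### D.1 Supporting lemma

**Lemma 8.** *Let $f_1,\dots,f_k$ be targets, with $k>8$, such that no classifier has Chow's excess error at most $\varepsilon$ for two of them. Let $g_1,\dots,g_k$ differ from a function $g_0$ only on pairwise disjoint sets $Q_1,\dots,Q_k$. Suppose a learner has budget $N\le k/8$, and that for each $i$ its runs under $f_i$ and $g_i$ are within total variation $1/4$. Then, for some target, it reaches excess error $\varepsilon$ with probability below $1/2$.*

*Proof.* Couple the runs under $g_i$ and $g_0$ so that they agree until $Q_i$ is queried. The run under $g_0$ queries at most $N$ of the sets, and its output is good for at most one target. The average success probability under the $f_i$ is therefore at most $(N+1)/k+1/4<1/2$. ∎
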